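# Random Scaling and Multiscale Momentum beyond Goldstein Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The losses that arise in deep learning are non-convex and non-smooth, and the usual guarantee for such losses is that some average of nearby gradients is small. Zhang and Cutkosky proved a guarantee of this type for stochastic gradient descent with momentum (SGDM) with exponentially distributed step sizes. The leading term of their rate cannot be improved, but we show that their conclusion can. We require the gradients near the output to cancel against every $\gamma$-Hölder vector field, whereas Goldstein stationarity tests only constant fields. Under the same assumptions, the same SGDM update meets this requirement for $\gamma=1$ in $O(\delta^{-1}\epsilon^{-3})$ iterations, which is already optimal for Goldstein stationarity. With logarithmically many momentum buffers, this rate holds for every $\gamma>1/2$. The threshold is sharp: for $\gamma\le 1/2$ the complexity is $\delta^{-1}\epsilon^{-1-1/\gamma}$ up to logarithmic factors, even with exact gradients.

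## 1 Introduction

Neural networks are trained by running momentum methods on irregular objectives, and a basic task for theory is to say what kind of point these methods reach. We study the problem
$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_z[f(x,z)],$$
where $F$ is Lipschitz and the algorithm observes stochastic gradients $\nabla f(x,z)$. One iteration uses one gradient, and all our upper bounds are independent of $d$.

For smooth $F$, one looks for a point with a small gradient. Without smoothness, even approaching such a point is intractable (Kornowski and Shamir, 2022). Zhang et al. (2020) therefore adopted the notion of Goldstein (1977), which asks that an average of gradients within distance $\delta$ have norm at most $\epsilon$. Cutkosky et al. (2023) showed that its stochastic complexity is $\Theta(\delta^{-1}\epsilon^{-3})$. Their algorithm is an online-to-non-convex conversion (O2NC) with clipped updates.

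Zhang and Cutkosky (2024), the work closest to ours, removed the clipping and the auxiliary query points. Their algorithm is SGDM with each step multiplied by an exponential random variable. In exchange they weakened the criterion to $(c,\epsilon)$-stationarity, which they reach in $O(c^{1/2}\epsilon^{-7/2})$ iterations. For Goldstein stationarity their results give $O(\delta^{-1}\epsilon^{-7/2})$.

Later work treats Adam (Ahn and Cutkosky, 2024; Liu, 2026), schedule-free SGD (Ahn et al., 2025), constraints (Buzaglo and Kornowski, 2026) and unknown parameters (Padmanabhan et al., 2026). Kornowski (2026) proved that the rates $\delta^{-1}\epsilon^{-3}$ and $c^{1/2}\epsilon^{-7/2}$ remain optimal for zero-respecting algorithms with exact gradients.

What can still be improved is the meaning of the guarantee. Consider a valley with steep walls and a floor of slope $\epsilon$. If the valley bends, gradients on opposite walls can cancel exactly. A point on the floor is then Goldstein stationary at a very small radius, although one can descend from it for a long distance (Lemma 2.4). Goldstein stationarity excludes only descent along a fixed direction. We ask how much it costs to exclude descent along directions that turn.

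### 1.1 Our Contribution

We call $x$ a $(\gamma,\delta,\epsilon)$-stationary point if it is the mean of a distribution on its $\delta$-ball under which $\mathbb E\langle\nabla F(y),\phi(y)\rangle\le\epsilon$ for all suitably normalized $\gamma$-Hölder vector fields $\phi$. We determine the complexity of this criterion for every $\gamma\in(0,1]$.

- SGDM with random scaling finds a $(1,\delta,\epsilon)$-stationary point in $O(\delta^{-1}\epsilon^{-3})$ iterations (Theorem 4.1). Only the averaging of the output differs from Zhang and Cutkosky (2024). This gives the optimal Goldstein rate without clipping, and it recovers their main bound with a smaller lower-order term.
- With several momentum buffers, we obtain $O(\delta^{-1}\epsilon^{-3})$ for every $\gamma>1/2$ and $\tilde O(\delta^{-1}\epsilon^{-1-1/\gamma})$ for $\gamma\le1/2$ (Theorem 3.4). The optimal Goldstein guarantee implies only $O(\delta^{-1}\epsilon^{-3-1/\gamma})$.
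- Every randomized algorithm needs $\tilde\Omega(\delta^{-1}\epsilon^{-1-1/\gamma})$ queries, even with exact values and gradients (Theorem 5.1). Thus $1/2$ is the exact threshold for strengthening the criterion at no cost in the rate.

As an application, we obtain global convergence at the convex rate for convex functions composed with an unknown $C^{1,\gamma}$ change of variables, for every $\gamma>1/2$.

Several ingredients have precedents. Testing a distribution against vector fields appears in the first-order correlated equilibria of Ahunbay (2024) for smooth games, and descent fields are classical in non-smooth critical point theory (Chang, 1981). Lucas et al. (2019) proposed summing momentum buffers with different decay rates. Chaining and the role of the exponent $1/2$ are familiar from online nonparametric regression (Gaillard and Gerchinovitz, 2015). Our mixture of buffers is a kernel in time, in the spirit of Jacobsen et al. (2025).

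## 2 Preliminaries

**Notations.** Norms are Euclidean, $B(x,r)$ is a closed ball, $\Pi$ is the projection onto the unit ball, and $[N]=\{1,\dots,N\}$. The symbol $\lesssim$ hides absolute constants, and $O_\gamma$ hides constants that depend only on $\gamma$.

**Stochastic Optimization.** We keep the setting of Zhang and Cutkosky (2024).

**Assumption 2.1.** The function $F$ is differentiable and $G$-Lipschitz, and $F(x_0)-\inf F\le F^*$. Each query uses a fresh sample $z$, with $\mathbb E\nabla f(x,z)=\nabla F(x)$ and $\mathbb E\|\nabla f(x,z)-\nabla F(x)\|^2\le\sigma^2$. We write $S=G+\sigma$.

### 2.1 Non-smooth Optimization

A point $x$ is *$(\delta,\epsilon)$-Goldstein stationary* if some distribution $P$ on $B(x,\delta)$ with mean $x$ satisfies $\|\mathbb E_P\nabla F\|\le\epsilon$. It is *$(c,\epsilon)$-stationary* if $\|\nabla F(x)\|_c\le\epsilon$, where
$$\|\nabla F(x)\|_c=\inf_{P:\ \mathbb E_Py=x}\ \|\mathbb E_P\nabla F(y)\|+c\,\mathbb E_P\|y-x\|^2 .$$

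**Definition 2.2.** For $\gamma\in(0,1]$ and $\delta>0$, let $\mathcal V_{\gamma,\delta}$ be the set of fields $\phi:\mathbb R^d\to\mathbb R^d$ such that
$$\|\phi(x)\|\le1,\qquad\|\phi(x)-\phi(y)\|\le(\|x-y\|/\delta)^\gamma\qquad\text{for all }x,y.$$
The *gap* of a distribution $P$ is
$$\mathrm{Gap}_{\gamma,\delta}(P)=\sup_{\phi\in\mathcal V_{\gamma,\delta}}\mathbb E_{y\sim P}\langle\nabla F(y),\phi(y)\rangle .$$
A point $x$ is *$(\gamma,\delta,\epsilon)$-stationary* if some $P$ on $B(x,\delta)$ with mean $x$ has gap at most $\epsilon$.

One distribution must work for all fields at once. We say that an algorithm finds such a point if its output comes with such a distribution whose expected gap is at most $\epsilon$.

**Lemma 2.3.** A $(\gamma,\delta,\epsilon)$-stationary point $x$ is $(\delta,\epsilon)$-Goldstein stationary and satisfies $\|\nabla F(x)\|_c\le\epsilon+c\delta^2$ for every $c>0$. Conversely, if $r\le\delta$, an $(r,\epsilon)$-Goldstein stationary point is $(\gamma,\delta,\epsilon+G(r/\delta)^\gamma)$-stationary.

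To use the converse, one must shrink the Goldstein radius to $\delta(\epsilon/G)^{1/\gamma}$. This leads to the complexity $\delta^{-1}\epsilon^{-3-1/\gamma}$ mentioned above. The bending valley shows that the reduction cannot be improved.

**Lemma 2.4.** For all $\gamma,\epsilon\in(0,1]$ there is a differentiable $3$-Lipschitz function on $\mathbb R^2$ for which the origin is $(3\epsilon^{1/\gamma},0)$-Goldstein stationary, while $\mathrm{Gap}_{\gamma,1}(P)\ge\epsilon/2$ for every distribution $P$.

### 2.2 Online-to-non-convex Conversion

O2NC randomizes the query point so that the change in $F$ equals a linear loss in expectation. We use the following form of this idea.

**Lemma 2.5** (Zhang and Cutkosky, 2024, Lemma 3.1). If $F$ is differentiable and Lipschitz and $s\sim\mathrm{Exp}(1)$, then for all $x$ and $\Delta$,
$$\mathbb E[F(x+s\Delta)-F(x)]=\mathbb E\langle\nabla F(x+s\Delta),\Delta\rangle .$$

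Their analysis combines this identity with a regret bound. We combine it with an exact energy identity, which bounds the momentum itself and so handles all test fields together.

### 2.3 Paper Organization

Section 3 gives the general algorithm and its guarantee, and Section 4 treats SGDM. Section 5 contains the lower bound and Section 6 the application. All proofs are in the appendices.

## 3 Multiscale Momentum

> **Algorithm 1: Multiscale momentum with random scaling**
>
> **Input:** $x_0$, horizon $N$, radius $\delta$, decay rates $\alpha_0,\dots,\alpha_J\in(0,1]$, and positive weights $w_0,\dots,w_J$ with $\sum_iw_i\le1$.
>
> Set $\beta_i=1-\alpha_i$, $m_0^i=0$ and $\eta=2F^*/(S^2N)$. For $n=1,\dots,N$:
>
> 1. Set $\Delta_n=-\eta\sum_iw_i\beta_im^i_{n-1}$.
> 2. Set $x_n=x_{n-1}+s_n\Delta_n$, with an independent $s_n\sim\mathrm{Exp}(1)$.
> 3. Query $g_n=\nabla f(x_n,z_n)$ and set $m_n^i=\beta_im^i_{n-1}+g_n$ for every $i$.
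>
> **Output:** Let $L_n=\sum_{t\le n}\|x_t-x_{t-1}\|$. Independently draw $\omega\sim\mathrm{Unif}[0,\delta)$ and $\hat n\sim\mathrm{Unif}([N])$. Let $\hat P$ be the empirical distribution of the iterates $x_n$, $n\in[N]$, with
> $$\lfloor(L_n+\omega)/\delta\rfloor=\lfloor(L_{\hat n}+\omega)/\delta\rfloor .$$
> Return the mean $\bar x$ of $\hat P$.

The support of $\hat P$ has diameter at most $\delta$, so it always lies in $B(\bar x,\delta)$. If $\omega$ and $\hat n$ are drawn in advance, one running sum suffices to compute $\bar x$. The analysis has three parts, all under Assumption 2.1.

**Momentum Energy.** For a sequence $a=(a_1,\dots,a_N)$, let $m_0=0$ and $m_n=\beta m_{n-1}+a_n$, and define
$$\mathcal E_\beta(a)=\|m_N\|^2+(1-\beta^2)\sum_{n=1}^{N-1}\|m_n\|^2 .$$
We track the energy of the true gradients and the mean squared step length:
$$e_i^2=\frac1N\,\mathbb E\,\mathcal E_{\beta_i}\big((\nabla F(x_n))_{n\in[N]}\big),\qquad D^2=\frac1N\sum_{n=1}^{N-1}\mathbb E\|x_{n+1}-x_n\|^2 .$$
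Since $F$ can decrease by at most $F^*$, all buffers share a single budget.

**Lemma 3.1.** We have
$$\sum_iw_ie_i^2\le6S^2\qquad\text{and}\qquad D\le\frac{4F^*}{SN}\Big(\sum_i\frac{w_i}{\alpha_i}\Big)^{1/2}.$$

**Windows of Equal Arc Length.** Let $\delta_i=2^{-i}\delta$. The *level-$i$ windows* are the nonempty level sets of $n\mapsto\lfloor(L_n+\omega)/\delta_i\rfloor$ in $[N]$. They form a partition $\mathcal C_i$ of $[N]$ into intervals, and $\mathcal C_{i+1}$ refines $\mathcal C_i$. A long step simply ends the current window, which is why clipping is unnecessary. Define
$$A_i=\frac1N\,\mathbb E\sum_{C\in\mathcal C_i}\ \sup_{\phi\in\mathcal V_{1,\delta_i}}\ \sum_{n\in C}\langle\nabla F(x_n),\phi(x_n)\rangle .$$
Summation by parts shows that buffer $i$ controls all Lipschitz fields at scale $\delta_i$.

**Lemma 3.2.** For $0\le i\le J$,
$$A_i\le e_i\Big(\frac1{\sqrt N}+\sqrt{\alpha_i}+\frac{3D}{\delta_i\sqrt{\alpha_i}}\Big).$$

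**Chaining.** Along the trajectory, a Hölder field decomposes into piecewise constant terms, where the level-$i$ term has size about $2^{-i\gamma}$. The trajectory is a curve, so the dimension plays no role.

**Lemma 3.3.** We have $\mathbb E\,\mathrm{Gap}_{1,\delta}(\hat P)=A_0$. For every $\gamma\in(0,1]$,
$$\mathbb E\,\mathrm{Gap}_{\gamma,\delta}(\hat P)\le2\sum_{i=0}^J2^{-i\gamma}A_i+2^{-J\gamma}G .$$

### 3.1 Convergence Analysis

We take $\alpha_i$ proportional to $2^i$. Level $i$ then enters the bound with the factor $q_i=2^{i(1/2-\gamma)}$, and these factors are summable exactly when $\gamma>1/2$. Write $W_J=\sum_{i=0}^Jq_i$.

**Theorem 3.4.** Suppose Assumption 2.1 holds, and let $\gamma\in(0,1]$, $\delta>0$ and $\epsilon\in(0,S]$. Let $T=2^J$ be the smallest power of two with $44SW_J/\sqrt{\gamma T}\le\epsilon$. Run Algorithm 1 with
$$\alpha_i=\frac{2^i}T,\qquad w_i=\frac{q_i}{W_J}\min\Big\{1,\frac{2^{i/2}}{W_J}\Big\},\qquad N\ge T\max\Big\{1,\frac{400F^*}{\gamma\delta\epsilon}\Big\}.$$
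Then $\mathbb E\,\mathrm{Gap}_{\gamma,\delta}(\hat P)\le\epsilon$. Hence the number of iterations needed to find a $(\gamma,\delta,\epsilon)$-stationary point is at most
$$O_\gamma\Big(1+\frac{F^*}{\delta\epsilon}\Big)\cdot\begin{cases}(S/\epsilon)^2,&\gamma>1/2,\\ (S/\epsilon)^2\log^2(2S/\epsilon),&\gamma=1/2,\\ (S/\epsilon)^{1/\gamma},&\gamma<1/2.\end{cases}$$

The algorithm keeps $O_\gamma(\log(2S/\epsilon))$ buffers and uses one gradient per iteration.

## 4 Recovering SGDM

Take $J=0$ and $w_0=1$, and write $\alpha=\alpha_0$ and $\beta=1-\alpha$. In terms of $\tilde m_n=\alpha m_n^0$, the update is
$$\tilde m_n=\beta\tilde m_{n-1}+(1-\beta)g_n,\qquad x_{n+1}=x_n-s_{n+1}\frac{\eta\beta}{\alpha}\tilde m_n .$$
This is the randomly scaled SGDM of Zhang and Cutkosky (2024). Lipschitz fields need no chaining, so this single buffer is enough for $\gamma=1$.

**Theorem 4.1.** Under Assumption 2.1, for every $N\ge1$, $\delta>0$ and $\alpha\in(0,1]$, SGDM with random scaling satisfies
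$$\mathbb E\,\mathrm{Gap}_{1,\delta}(\hat P)\le\sqrt6\Big(\frac S{\sqrt N}+S\sqrt\alpha+\frac{12F^*}{\alpha\delta N}\Big).$$
For $\alpha=\min\{1,(F^*/(S\delta N))^{2/3}\}$,
$$\mathbb E\,\mathrm{Gap}_{1,\delta}(\hat P)\le\frac{3S}{\sqrt N}+32\Big(\frac{F^*S^2}{\delta N}\Big)^{1/3}.$$

**Corollary 4.2.** For $\epsilon\le S$, SGDM with random scaling finds a $(\delta,\epsilon)$-Goldstein stationary point in $O(F^*S^2\delta^{-1}\epsilon^{-3}+S^2\epsilon^{-2})$ iterations. For any $c>0$, the choice $\delta=(F^*S^2/(c^3N))^{1/7}$ gives
$$\mathbb E\|\nabla F(\bar x)\|_c\le\frac{3S}{N^{1/2}}+\frac{33\,(F^*)^{2/7}S^{4/7}c^{1/7}}{N^{2/7}} .$$

The last bound is that of Theorem 4.2 of Zhang and Cutkosky (2024), with $S/N^{1/3}$ improved to $S/N^{1/2}$. In particular, their rates $\epsilon^{-4}$ and $\epsilon^{-7/2}$ for smooth and second-order smooth objectives carry over.

## 5 Lower Bounds for finding $(\gamma,\delta,\epsilon)$-stationary points

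Cutkosky et al. (2023) showed that, when $\sigma\asymp G$ and $G$ is at least a sufficiently large constant times $\sqrt{F^*\epsilon/\delta}$, finding a $(\delta,\epsilon)$-Goldstein stationary point takes $\Omega(F^*G^2\delta^{-1}\epsilon^{-3})$ stochastic gradients for small $\epsilon$. By Lemma 2.3, Theorem 3.4 is therefore optimal for each $\gamma>1/2$, and so is Theorem 4.1. Smaller exponents need a new construction.

**Theorem 5.1.** For every $\gamma\in(0,1]$ and $\lambda\ge1$ there is a constant $C$ with the following property. Suppose that
$$C\le\frac{F^*}{\delta\epsilon}\le\Big(\frac G\epsilon\Big)^\lambda,\qquad\text{and let}\qquad Q=\frac{F^*}{\delta\epsilon}\Big(\frac G\epsilon\Big)^{1/\gamma}.$$
There are a dimension $d$ and a distribution over $G$-Lipschitz $C^\infty$ functions on $\mathbb R^d$ with $F(0)-\inf F\le F^*$ such that the following holds. If a randomized algorithm makes at most $Q/(\log Q)^C$ queries to $(F,\nabla F)$ and outputs $x$, then with probability at least $3/4$, every distribution $P$ on $B(x,\delta)$ has $\mathrm{Gap}_{\gamma,\delta}(P)\ge2\epsilon$.

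For fixed $F^*$, $G$ and $\delta$, the hypothesis holds with $\lambda=2$ for all small $\epsilon$. Thus, when $\sigma\lesssim G$, Theorem 3.4 is optimal up to logarithmic factors for every $\gamma\le1/2$.

The hard function is a ramp of slope about $-\epsilon$, interrupted by many small upward steps that cancel the descent. Each step can be avoided by moving sideways in its own hidden direction. Doing so for one step after another defines a Hölder descent field, but a query exposes at most one of the smallest steps.

A plain sum of such steps would have a large Lipschitz constant. We therefore arrange the steps in a tree, where a single coordinate summarizes each distant group. That coordinate stays hidden until a constant fraction of its children has been exposed. Kornowski (2026) uses a similar unlocking rule for a chain of blocks. Hiding directions by a random rotation is standard (Carmon et al., 2020).

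## 6 An Application to Global Convergence

When the objective has a Hölder descent field, a small gap forces a small function value. The algorithm does not need to know the field.

**Corollary 6.1.** Let $\gamma>1/2$. Suppose that Assumption 2.1 holds and that, for known $\delta,R>0$, some $\phi\in\mathcal V_{\gamma,\delta}$ satisfies
$$\langle\nabla F(x),\phi(x)\rangle\ge\frac1R\min\{F(x)-\inf F,\ F^*\}\qquad\text{for all }x.\tag{1}$$
For any $\varepsilon\in(0,F^*)$, restarts of Algorithm 1 find a point with $F(x)-\inf F\le\varepsilon$, with probability at least $3/4$, in $O_\gamma\big((1+R/\delta)S^2R^2\varepsilon^{-2}\big)$ iterations.

For example, let $F=h\circ\Phi$. Here $h$ is convex and differentiable with a minimizer $u^*$, and $\{h\le h(u^*)+F^*\}\subset B(u^*,r)$. The map $\Phi$ is an unknown diffeomorphism of $\mathbb R^d$ whose Jacobian has singular values in $[\mu,M]$ and is $\gamma$-Hölder with constant $H$. Then (1) holds with
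$$R=r/\mu,\qquad\delta=\big(H/\mu+2(M/r)^\gamma\big)^{-1/\gamma}.$$

Fatkhullin et al. (2024) obtain $\tilde O(\varepsilon^{-3})$ for hidden convex objectives that are weakly convex, in a setting that also allows constraints and non-smooth maps. Tyurin et al. (2026) report $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ when the Jacobian is Lipschitz. Corollary 6.1 gives $O(\varepsilon^{-2})$ for every Hölder exponent above $1/2$, where $F$ need not be weakly convex.

## 7 Conclusion

At the optimal Goldstein rate, randomly scaled SGDM rules out descent along every Lipschitz vector field. Multiscale momentum extends this to all Hölder exponents above $1/2$, and no algorithm extends it to an exponent below $1/2$. Our bounds for $\gamma\le1/2$ leave a polylogarithmic gap. We also leave open whether a bounded number of buffers suffices for some $\gamma<1$.

## References

- Ahn, K. and Cutkosky, A. (2024). Adam with model exponential moving average is effective for nonconvex optimization. *NeurIPS*.
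- Ahn, K., Magakyan, G. and Cutkosky, A. (2025). General framework for online-to-nonconvex conversion: Schedule-free SGD is also effective for nonconvex optimization. *ICML*.
- Ahunbay, M. Ş. (2024). First-order (coarse) correlated equilibria in non-concave games. arXiv:2403.18174.
- Buzaglo, G. and Kornowski, G. (2026). Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787.
- Carmon, Y., Duchi, J., Hinder, O. and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184.
- Chang, K.-C. (1981). Variational methods for non-differentiable functionals and their applications to partial differential equations. *J. Math. Anal. Appl.*, 80.
- Cutkosky, A., Mehta, H. and Orabona, F. (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.
- Fatkhullin, I., He, N. and Hu, Y. (2024). Stochastic optimization under hidden convexity. arXiv:2401.00108.
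- Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. *COLT*.
- Goldstein, A. A. (1977). Optimization of Lipschitz continuous functions. *Mathematical Programming*, 13.
- Jacobsen, A., Rudi, A., Orabona, F. and Cesa-Bianchi, N. (2025). Dynamic regret reduces to kernelized static regret. arXiv:2507.05478.
- Kornowski, G. (2026). The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.
- Kornowski, G. and Shamir, O. (2022). Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 23.
- Liu, Z. (2026). Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326.
- Lucas, J., Sun, S., Zemel, R. and Grosse, R. (2019). Aggregated momentum: Stability through passive damping. *ICLR*.
- Padmanabhan, S., Song, Z. and Zhang, Z. (2026). A parameter-free anytime algorithm for Goldstein stationarity. arXiv:2612.10233.
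- Tyurin, A., Pham, Q., Khrulkov, V. and Oseledets, I. (2026). LongTails: Automated research in optimization. arXiv:2611.13872.
- Zhang, J., Lin, H., Jegelka, S., Jadbabaie, A. and Sra, S. (2020). Complexity of finding stationary points of nonsmooth nonconvex functions. *ICML*.
- Zhang, Q. and Cutkosky, A. (2024). Random scaling and momentum for non-smooth non-convex optimization. arXiv:2405.09742.

## A Proofs in Section 2

### A.1 Proof of Lemma 2.3

Constant unit fields belong to $\mathcal V_{\gamma,\delta}$, so $\|\mathbb E_P\nabla F\|\le\mathrm{Gap}_{\gamma,\delta}(P)$. Together with $\mathbb E_P\|y-x\|^2\le\delta^2$, this proves the first claim. If $P$ is supported on $B(x,r)$, then every $\phi\in\mathcal V_{\gamma,\delta}$ satisfies
$$\mathbb E_P\langle\nabla F(y),\phi(y)\rangle\le\langle\mathbb E_P\nabla F,\phi(x)\rangle+G(r/\delta)^\gamma,$$
which proves the converse. ∎

### A.2 Proof of Lemma 2.4

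Let $r=\epsilon^{1/\gamma}$ and $p(a)=\operatorname{sgn}(a)\min\{|a|^\gamma,1\}$. Let $h$ be differentiable and $1$-Lipschitz, with $h'(u)=\operatorname{sgn}(u)$ for $|u|\ge r$. Define
$$F(a,b)=h\Big(b-\int_0^ap(t)\,dt\Big)+\epsilon a .$$
Then $\nabla F=h'\cdot(-p(a),1)+(\epsilon,0)$, which has norm at most $3$. The gradients at $\pm(r,2r)$ are $(0,\pm1)$, so the origin is $(3r,0)$-Goldstein stationary.

Since $|p(a)-p(a')|\le2|a-a'|^\gamma$, the field $\phi(a,b)=\frac12(1,p(a))$ belongs to $\mathcal V_{\gamma,1}$. It satisfies $\langle\nabla F,\phi\rangle=\epsilon/2$ everywhere. ∎

## B Proofs in Section 3

### B.1 Proof of Lemma 3.1

Since $\mathbb E\|g_n\|^2\le S^2$, all buffers and iterates have finite second moments. Summing the identity $\|m_n\|^2-\beta^2\|m_{n-1}\|^2=\|a_n\|^2+2\beta\langle m_{n-1},a_n\rangle$ gives
$$\mathcal E_\beta(a)=\sum_{n=1}^N\big(\|a_n\|^2+2\beta\langle m_{n-1},a_n\rangle\big).\tag{2}$$
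The vector $\Delta_n$ is determined before $s_n$ is drawn, and $g_n$ is unbiased given the past and $s_n$. Lemma 2.5 and (2) therefore yield
$$-F^*\le\mathbb E\sum_n\langle g_n,\Delta_n\rangle=-\frac\eta2\sum_iw_i\,\mathbb E\Big[\mathcal E_{\beta_i}(g)-\sum_n\|g_n\|^2\Big].$$
By the choice of $\eta$ and $\sum_iw_i\le1$,
$$\sum_iw_i\,\mathbb E\,\mathcal E_{\beta_i}(g)\le\frac{2F^*}\eta+NS^2=2NS^2.\tag{3}$$

The noise $\xi_n=g_n-\nabla F(x_n)$ is a martingale difference sequence. The cross terms in (2) for $a=\xi$ thus have mean zero, and $\mathbb E\,\mathcal E_\beta(\xi)\le N\sigma^2$. Because $\mathcal E_\beta$ is a nonnegative quadratic form, $\mathcal E_\beta(g-\xi)\le2\mathcal E_\beta(g)+2\mathcal E_\beta(\xi)$. With (3), this gives $\sum_iw_ie_i^2\le6S^2$.

For the step length, Cauchy–Schwarz gives
$$\|\Delta_{n+1}\|^2\le\eta^2\Big(\sum_i\frac{w_i}{\alpha_i}\Big)\sum_iw_i\alpha_i\|m_n^i\|^2 .$$
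Using $\mathbb Es_{n+1}^2=2$, $\alpha_i\le1-\beta_i^2$ and (3), we obtain $D^2\le4\eta^2S^2\sum_iw_i/\alpha_i$. Substituting $\eta$ finishes the proof. ∎

### B.2 Proof of Lemma 3.2

Let $p_0=0$ and $p_n=\beta_ip_{n-1}+\nabla F(x_n)$. Write $d_n=\|x_{n+1}-x_n\|$, and let $I_n$ indicate that $n$ and $n+1$ lie in different level-$i$ windows.

Choose any field $\phi_C\in\mathcal V_{1,\delta_i}$ for each window $C$, and put $u_n=\phi_C(x_n)$ for $n\in C$. Then $\|u_n\|\le1$ and $\|u_n-u_{n+1}\|\le d_n/\delta_i+2I_n$. Summation by parts gives
$$\begin{aligned}\sum_{n=1}^N\langle\nabla F(x_n),u_n\rangle&=\langle p_N,u_N\rangle+\sum_{n=1}^{N-1}\langle p_n,u_n-\beta_iu_{n+1}\rangle\\&\le\|p_N\|+\sum_{n=1}^{N-1}\|p_n\|\Big(\alpha_i+\frac{d_n}{\delta_i}+2I_n\Big).\end{aligned}$$
The right side does not depend on the fields, so it bounds the sum of suprema in the definition of $A_i$.

The offset $\omega$ is independent of the trajectory and uniform modulo $\delta_i$. Hence $\mathbb E_\omega I_n\le d_n/\delta_i$, and
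$$NA_i\le\mathbb E\|p_N\|+\alpha_i\sum_{n=1}^{N-1}\mathbb E\|p_n\|+\frac3{\delta_i}\sum_{n=1}^{N-1}\mathbb E\big[\|p_n\|d_n\big].$$
By definition, $\mathbb E\|p_N\|^2\le Ne_i^2$, $\sum_{n<N}\mathbb E\|p_n\|^2\le Ne_i^2/\alpha_i$ and $\sum_{n<N}\mathbb Ed_n^2=ND^2$. Applying Cauchy–Schwarz to each of the three terms proves the claim. ∎

### B.3 Proof of Lemma 3.3

A window $C\in\mathcal C_0$ is selected with probability $|C|/N$. Therefore
$$\mathbb E\,\mathrm{Gap}_{\gamma,\delta}(\hat P)=\frac1N\,\mathbb E\sum_{C\in\mathcal C_0}\sup_{\phi\in\mathcal V_{\gamma,\delta}}\sum_{n\in C}\langle\nabla F(x_n),\phi(x_n)\rangle,\tag{4}$$
which equals $A_0$ when $\gamma=1$.

Let $y_n^i$ be the first iterate in the level-$i$ window containing $n$. For $\phi\in\mathcal V_{\gamma,\delta}$, write
$$\phi(x_n)=\phi(y_n^0)+\sum_{i=1}^J\big(\phi(y_n^i)-\phi(y_n^{i-1})\big)+\big(\phi(x_n)-\phi(y_n^J)\big).$$
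Iterates in one level-$i$ window are within distance $\delta_i$ of each other. So for $0\le i\le J$, the $i$-th term is constant on level-$i$ windows and has norm at most $2\cdot2^{-i\gamma}$. The remainder has norm at most $2^{-J\gamma}$. Consequently (4) is at most
$$2\sum_{i=0}^J2^{-i\gamma}\,\frac1N\,\mathbb E\sum_{C\in\mathcal C_i}\Big\|\sum_{n\in C}\nabla F(x_n)\Big\|+2^{-J\gamma}G .$$
Constant unit fields belong to $\mathcal V_{1,\delta_i}$, so the $i$-th normalized expectation is at most $A_i$. ∎

### B.4 Proof of Theorem 3.4

Write $W=W_J$. Concavity gives $1-2^{-\gamma}\ge\gamma/2$, so $\sum_i2^{-i\gamma}\le2/\gamma$. The weights satisfy $\sum_iw_i\le1$, as well as
$$\sum_i\frac{w_i}{\alpha_i}\le\frac T{W^2}\sum_i2^{-i\gamma}\le\frac{2T}{\gamma W^2},\qquad\sum_i\frac{q_i^2}{w_i}\le\sum_iq_iW\big(1+2^{-i/2}W\big)\le\frac{3W^2}\gamma.\tag{5}$$

Since $\epsilon\le S$, we have $J\ge1$. Minimality of $T$ and $W_J\ge W_{J-1}$ imply $SW/\sqrt T\ge\epsilon\sqrt\gamma/(44\sqrt2)$. By Lemma 3.1 and (5),
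$$D\le\frac{4\sqrt2\,F^*}{\sqrt\gamma\,N}\cdot\frac{\sqrt T}{SW}\le\frac{352F^*}{\gamma\epsilon N}\le\frac\delta T .$$
Thus $D/\delta_i\le\alpha_i$. Also $1/N\le1/T\le\alpha_i$, so Lemma 3.2 gives $A_i\le5e_i\sqrt{\alpha_i}$.

We now apply Lemma 3.3, noting that $2^{-J\gamma}=q_J/\sqrt T\le W/\sqrt T$:
$$\begin{aligned}\mathbb E\,\mathrm{Gap}_{\gamma,\delta}(\hat P)&\le\frac{10}{\sqrt T}\sum_iq_ie_i+\frac{SW}{\sqrt T}\\&\le\frac{10}{\sqrt T}\Big(\sum_i\frac{q_i^2}{w_i}\Big)^{1/2}\Big(\sum_iw_ie_i^2\Big)^{1/2}+\frac{SW}{\sqrt T}\\&\le\big(10\sqrt{18/\gamma}+1\big)\frac{SW}{\sqrt T}\le\frac{44SW}{\sqrt{\gamma T}}\le\epsilon .\end{aligned}$$
Finally, $W_J=O_\gamma(1)$ for $\gamma>1/2$, $W_J=J+1$ for $\gamma=1/2$, and $W_J=O_\gamma(T^{1/2-\gamma})$ for $\gamma<1/2$. So $T$ exists and has the stated order in each case. ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 4.1

Lemma 3.1 gives $e_0\le\sqrt6S$ and $D\le4F^*/(SN\sqrt\alpha)$. The first bound follows from Lemma 3.2 and $\mathbb E\,\mathrm{Gap}_{1,\delta}(\hat P)=A_0$.

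If $F^*\le S\delta N$, the second bound follows by substituting $\alpha$ and using $13\sqrt6\le32$. Otherwise its right side exceeds $G$, which bounds every gap. ∎

### C.2 Proof of Corollary 4.2

Both claims follow from Theorem 4.1 and Lemma 2.3. For the second, the stated $\delta$ makes both $c\delta^2$ and $(F^*S^2/(\delta N))^{1/3}$ equal to $c^{1/7}(F^*S^2/N)^{2/7}$. ∎

## D Proof of Theorem 5.1

Notation introduced in this appendix is local to it. By enlarging $C$, we may assume that $Q$, $G/\epsilon$ and $F^*/(\delta\epsilon)$ exceed any given constant depending on $\gamma$ and $\lambda$.

### D.1 The tree

Let $\nu=1/(\lambda+1/\gamma)$. Then $\nu\le\gamma$, and the hypothesis gives $\epsilon/G\le Q^{-\nu}$.

Set $\Lambda=(\log Q)^{120/\nu^2}$ and $Y_0=Q$. While $Y_k>\Lambda$, define
$$B_k=\lfloor Y_k^{\nu/2}\rfloor,\qquad Y_{k+1}=Y_k/B_k .$$
Let $K\ge1$ be the first index with $Y_K\le\Lambda$. For large $Q$ we have $B_k\ge\max\{64,Y_k^{\nu/4}\}$, so $Y_k^{1/2}\le Y_{k+1}\le Y_k^{1-\nu/4}$. It follows that $Y_K\ge\Lambda^{1/2}$ and $K\le(4/\nu)\log\log Q$. Hence
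$$\sqrt{B_{k-1}}\le Y_k^{\nu/2},\qquad32^K\le(\log Q)^{14/\nu},\qquad\zeta:=32^KY_K^{-\nu/4}\le(\log Q)^{-1/\nu}.\tag{6}$$
In particular, we can make $\zeta$ smaller than any absolute constant.

Let $\mathcal T$ be the rooted tree of depth $K$ in which each node at depth $k<K$ has $B_k$ children. It has $M_k=Q/Y_k$ nodes at depth $k$. Denote the root by $o$ and the depth of a node $v$ by $|v|$.

Put $L=F^*/(24\epsilon)$. We assign an interval to each node, starting with $[L/3,2L/3]$ for the root. The *core* of a node is the closed middle third of its interval. The intervals of its children divide its core into equal parts. A core at depth $k$ therefore has length
$$\ell_k=\frac L{9\cdot3^kM_k}=\frac{F^*}{216\cdot3^k\epsilon M_k}.$$
Let $\tau_v(t)$ be the increasing affine function that maps the core of $v$ onto $[0,1]$. We call $v$ *active* at $t$ if $\tau_v(t)\in(-1,2)$. At most one node per depth is active.

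### D.2 The staircase

Fix $C^\infty$ functions on $\mathbb R$ with the following properties.

- $0\le\kappa'\le1$, $\kappa(s)=s$ on $[0,1]$, and $\kappa'=0$ outside $(-1,2)$. Thus $-1\le\kappa\le2$.
- $\rho$ is nonincreasing. It equals $2$ on $(-\infty,-1]$, $0$ on $[0,1]$, and $-2$ on $[2,\infty)$.
- $0\le\psi'\le1$ and $|\psi|\le1/8$, with $\psi(s)=s$ for $|s|\le1/10$ and $\psi'(s)=0$ for $|s|\ge1$.
- $0\le h'\le3$, with $h=0$ on $(-\infty,1/4]$ and $h=1$ on $[3/4,\infty)$.

For $t\in[0,L]$ and $z\in\mathbb R^{\mathcal T}$, let $U_v=\kappa(\tau_v(t))+z_v$. Working upward from the leaves, define
$$\Theta_v=\begin{cases}h(U_v),&v\text{ a leaf},\\ h\big(U_v+\psi(\bar\Theta_v+\rho(\tau_v)-U_v)\big),&v\text{ internal},\end{cases}$$
where $\bar\Theta_v\in[0,1]$ is the average of $\Theta_{v'}$ over the children $v'$ of $v$. Write $\Theta(t,z)=\Theta_o$.

Call a set $\mathcal K\subset\mathcal T$ *closed* if it contains every internal node that has at least a $1/32$ fraction of its children in $\mathcal K$. Let $z_{\mathcal K}$ be $z$ with the coordinates outside $\mathcal K$ set to zero.

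**Lemma D.1.**

(a) If $|z_v|\le1/8$, then $\Theta_v=0$ when $\tau_v\le0$ and $\Theta_v=1$ when $\tau_v\ge1$. If $|z_v|>2$, then $\partial_{z_v}\Theta=0$.

(b) $\partial_t\Theta-\sum_v\ell_{|v|}^{-1}\kappa'(\tau_v)\,\partial_{z_v}\Theta\le0$.

(c) If $|v|=k$, then $|\partial_{z_v}\Theta|\le3^{k+1}/M_k$. This derivative vanishes unless $v=o$ or the parent of $v$ is active. Moreover, $|\partial_t\Theta|\lesssim9^K/L$.

(d) Let $\mathcal K$ be closed and contain every leaf whose core contains $t$. Suppose $|z_v|<1/32$ for all $v\notin\mathcal K$. Then $\Theta(t',z')=\Theta(t',z'_{\mathcal K})$ for all $(t',z')$ near $(t,z)$.

*Proof.* (a) Since $|\psi|\le1/8$, we have $\Theta_v=0$ whenever $U_v\le1/8$ and $\Theta_v=1$ whenever $U_v\ge7/8$. Both claims follow from the properties of $\kappa$.

(b) Increase $t$ while moving $z$ so that every $U_v$ stays constant. The leaf values are then constant. Since $h$ and $\psi$ are nondecreasing and $\rho$ is nonincreasing, induction shows that every $\Theta_v$ is nonincreasing along this curve. The expression in (b) is the derivative of $\Theta$ along it.

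(c) The partial derivatives of $\Theta_v$ with respect to $U_v$, $\bar\Theta_v$ and $\rho(\tau_v)$ lie in $[0,3]$. The chain rule gives the first bound.

Next let $v$ be internal with $\tau_v\le-1$. If $U_v>1$, then $h'$ vanishes at its argument. If $U_v\le1$, the argument of $\psi$ is at least $1$, so $\psi'$ vanishes. In both cases $\partial\Theta_v/\partial\bar\Theta_v=0$. For $\tau_v\ge2$ the same follows by considering $U_v<0$ and $U_v\ge0$. This proves the vanishing claim.

Finally, $\kappa(\tau_v)$ and $\rho(\tau_v)$ have nonzero time derivative only at active nodes. So $|\partial_t\Theta|\lesssim\sum_k3^k/(M_k\ell_k)\lesssim9^K/L$.

(d) For fixed $\mathcal K$ the hypotheses are open conditions on $(t,z)$, so it suffices to prove equality at $(t,z)$. We show by upward induction that $\Theta_v(t,z)=\Theta_v(t,z_{\mathcal K})$ for every $v$. The step is immediate if $v\in\mathcal K$. It follows from (a) if $v\notin\mathcal K$ and $\tau_v\notin[0,1]$.

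In the remaining case, $v\notin\mathcal K$ is internal and $\tau_v\in[0,1]$. Note that $\tau_v$ is the average, over the children of $v$, of the fraction of the child's interval that lies before $t$. By (a), the value of an inactive child outside $\mathcal K$ equals that fraction. At most one child is active, and less than a $1/32$ fraction of the children lie in $\mathcal K$. Hence
$$|\bar\Theta_v-\tau_v|\le\tfrac1{64}+\tfrac1{32},\qquad|\bar\Theta_v-U_v|\le\tfrac5{64}<\tfrac1{10}.$$
Since $\rho(\tau_v)=0$, we get $\Theta_v=h(\bar\Theta_v)$. The same argument applies at $z_{\mathcal K}$, which completes the induction. ∎

### D.3 The objective and its descent field

Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$, and let $(u_v)_{v\in\mathcal T}$ be orthonormal vectors in $\mathbb R^{d-1}$. Set
$$b_0=1,\qquad b_k=\frac\epsilon GY_k^{3\nu/4}\quad(1\le k\le K),\qquad z_v=\frac{\langle u_v,y\rangle}{b_{|v|}\ell_{|v|}} .$$
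Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[1/3,2/3]$ and has compact support in $(0,1)$. For $t\in[0,L]$, define
$$F_0(t,y)=F^*\Big[\chi(t/L)\,\Theta(t,z)+\big(1-\chi(t/L)\big)\Theta(t,0)-t/L\Big].$$
This equals $-F^*t/L$ near $t=0$ and $F^*(1-t/L)$ near $t=L$. It therefore extends to a smooth function with period $L$ in $t$. From now on, $t$ is read modulo $L$.

We have $F_0(0)=0$ and $|F_0|\le F^*$. By Lemma D.1(c), (6) and $\epsilon\le GQ^{-\nu}$,
$$\|\nabla F_0\|\lesssim9^K\epsilon+\sum_{k=1}^K\frac{9^k\epsilon\sqrt{B_{k-1}}}{b_k}\lesssim K9^KY_K^{-\nu/4}G\le\zeta G .$$
So we may assume $\|\nabla F_0\|\le G/4$.

Define the periodic field
$$\phi_0(t,y)=\frac18\Big(-1,\ \sum_vb_{|v|}\kappa'(\tau_v(t))\,u_v\Big).$$
On the set $\{|z_o|<1/8\}$, Lemma D.1(a) shows that $F_0=F^*(\Theta-t/L)$. There, Lemma D.1(b) gives
$$\langle\nabla F_0,\phi_0\rangle\ge\frac{F^*}{8L}=3\epsilon.\tag{7}$$

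We next check the regularity of $\phi_0$. The depth-$k$ part of the sum has norm at most $b_k$ and Lipschitz constant $\lesssim b_k/\ell_k$. Its increments are therefore
$$\lesssim b_k\min\{1,|t-t'|/\ell_k\}\le b_k(\delta/\ell_k)^\gamma\,(|t-t'|/\delta)^\gamma .$$
The definition of $Q$ gives $(\delta\epsilon M_k/F^*)^\gamma=(G/\epsilon)Y_k^{-\gamma}$. Hence, for $k\ge1$,
$$b_k\le Y_k^{-\nu/4},\qquad b_k(\delta/\ell_k)^\gamma\le216\cdot3^k\,Y_k^{-\nu/4}.$$
Both quantities sum over $k\ge1$ to $O(\zeta)$. For the root, $b_0=1$ and $\delta/\ell_0=216\,\delta\epsilon/F^*\le216/C$. So for large $C$ we have
$$\|\phi_0\|\le\tfrac14,\qquad\|\phi_0(x)-\phi_0(x')\|\le\tfrac12(\|x-x'\|/\delta)^\gamma,\qquad\delta\le\ell_0/32.\tag{8}$$

It remains to make queries of very large norm uninformative. Fix a smooth $\theta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Fix a smooth $V$ with $V=0$ on $[0,1]$, $0\le V'\le1/2$, and $V'=1/2$ on $[2,\infty)$. For a large $R\ge\delta$, set
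$$F(t,y)=\theta(\|y\|/R)\,F_0(t,y)+GR\,V(\|y\|/R),\qquad\phi=\phi_0+\tfrac12\big(0,\Pi(y/R)\big).$$

**Lemma D.2.** There is an $R$, independent of $d$ and of the vectors $u_v$, for which $F$ is $G$-Lipschitz, $F(0)-\inf F\le F^*$, $\phi\in\mathcal V_{\gamma,\delta}$, and
$$\langle\nabla F,\phi\rangle\ge2\epsilon\qquad\text{on }\ \Omega=\{|z_o|<1/8\}\cup\{\|y\|>3R\}.$$

*Proof.* In this proof, $o(1)$ denotes terms that tend to zero as $R\to\infty$, uniformly in $x$, $d$ and the $u_v$. We have $F(0)=0$, $F\ge-F^*$ and $\|\nabla F\|\le G/4+G/2+o(1)$.

The second term of $\phi$ has norm at most $1/2$, and its increments are at most $\min\{1,\|y-y'\|/(2R)\}\le(\|y-y'\|/(2R))^\gamma$. With (8), this shows that $\phi\in\mathcal V_{\gamma,\delta}$ for large $R$.

By Lemma D.1(a) and (c), the quantity $\langle\nabla_yF_0,y\rangle=\sum_vz_v\partial_{z_v}F_0$ is uniformly bounded. Thus $\langle\nabla_yF_0,\Pi(y/R)\rangle=o(1)$. Wherever $V'\ne0$, the component of $\phi$ along $(0,y/\|y\|)$ is at least $1/2-1/4$. Using (7), we obtain on $\Omega$
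$$\langle\nabla F,\phi\rangle\ge3\epsilon\,\theta(\|y\|/R)+\frac G4V'(\|y\|/R)-o(1).$$
At every point either $\theta=1$ or $V'=1/2$. Since $G/8\ge3\epsilon$, the right side is at least $2\epsilon$ for large $R$. ∎

### D.4 Counting queries

Choose $(u_v)$ to be a uniformly random orthonormal frame, and condition on the algorithm's random seed. Suppose it makes $N$ queries, where $N+1<32^{-K}M_K$, and treat its output as query $N+1$. Write $x_n=(t_n,y_n)$.

Let $\mathcal K_n$ be the smallest closed set that contains the leaves whose cores contain one of $t_1,\dots,t_n$. Leaf cores are disjoint, so $\mathcal K_n$ has at most $n$ leaves. By minimality, every internal node of $\mathcal K_n$ has at least a $1/32$ fraction of its children in $\mathcal K_n$. If $\mathcal K_n$ contained the root, it would therefore have at least $32^{-K}M_K$ leaves. Hence $o\notin\mathcal K_{N+1}$.

Consider a surrogate interaction in which query $n$ is answered using $z_{\mathcal K_n}$ in place of $z$ in the definition of $F$. This answer depends on the frame only through $(u_v)_{v\in\mathcal K_n}$. We may thus sample each $u_v$ when $v$ first enters one of these sets.

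In this interaction, $x_n$ and $\mathcal K_n$ are determined by the vectors sampled before query $n$. Given those vectors, each $u_v$ with $v\notin\mathcal K_n$ is uniform on the unit sphere of a subspace of dimension at least $d-1-|\mathcal T|$. If $\|y_n\|\le4R$, the conditional second moment of $\langle u_v,y_n\rangle$ is therefore at most $16R^2/(d-1-|\mathcal T|)$.

Take $d$ large. By Chebyshev's inequality and a union bound, with probability at least $3/4$,
$$|z_v(x_n)|<1/32\quad\text{for all }n\le N+1\text{ with }\|y_n\|\le4R\text{ and all }v\notin\mathcal K_n.$$
On this event every surrogate answer equals $(F(x_n),\nabla F(x_n))$. For $\|y_n\|\le4R$ this follows from Lemma D.1(d). Otherwise both functions equal $GR\,V(\|y\|/R)$ near $x_n$. By induction, the real and surrogate interactions coincide.

The output then has $|z_o|<1/32$ or $\|y\|>4R$. By (8) and $R\ge\delta$, its $\delta$-ball lies in $\Omega$. Lemma D.2 shows that every distribution on this ball has gap at least $2\epsilon$. Finally, (6) gives
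$$32^{-K}M_K\ge Q/(\log Q)^{14/\nu+120/\nu^2},$$
so the condition on $N$ holds for all $N\le Q/(\log Q)^C$ once $C$ is large. ∎

## E Proofs in Section 6

### E.1 Proof of Corollary 6.1

Let $K=\lceil\log_2(F^*/\varepsilon)\rceil$, and set
$$F_k=2^{-k}F^*,\qquad p_k=2^{-(K-k)/2}/16,\qquad\epsilon_k=p_kF_k/R .$$
Stage $k\in[K]$ runs Algorithm 1 from the current point. It is tuned as in Theorem 3.4 for initial gap $F_{k-1}$ and accuracy $\epsilon_k$, and it passes $x_{\hat n}$ to the next stage. If $\epsilon_k>S$ we skip the stage, since (1) then implies $F-\inf F\le F_k$ everywhere.

Given the trajectory, the offset and the selected window, $x_{\hat n}$ has law $\hat P$. If the stage starts with gap at most $F_{k-1}$, then (1) and Theorem 3.4 give
$$\mathbb E\min\{F(x_{\hat n})-\inf F,\ F^*\}\le R\epsilon_k=p_kF_k .$$
By Markov's inequality, the stage ends with gap above $F_k$ with probability at most $p_k$. We have $\sum_kp_k<1/4$ and $\varepsilon/2<F_K\le\varepsilon$.

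Stage $k$ costs $O_\gamma\big((1+R/\delta)S^2R^2F_k^{-2}p_k^{-3}\big)$ iterations. Since $F_k^{-2}p_k^{-3}\lesssim2^{-(K-k)/2}\varepsilon^{-2}$, the costs sum to the stated bound. ∎

### E.2 The hidden convex example

Let $J(x)$ be the Jacobian of $\Phi$, and define
$$\phi(x)=\mu J(x)^{-1}\,\Pi\big((\Phi(x)-u^*)/r\big).$$
Then $\|\phi\|\le1$. Since $\|J(x)^{-1}-J(y)^{-1}\|\le H\|x-y\|^\gamma/\mu^2$,
$$\|\phi(x)-\phi(y)\|\le\frac H\mu\|x-y\|^\gamma+\min\Big\{2,\frac Mr\|x-y\|\Big\}\le(\|x-y\|/\delta)^\gamma .$$
With $u=\Phi(x)$, convexity gives
$$\langle\nabla F(x),\phi(x)\rangle=\frac{\mu\langle\nabla h(u),u-u^*\rangle}{\max\{r,\|u-u^*\|\}}\ge\frac{\mu\,(h(u)-h(u^*))}{\max\{r,\|u-u^*\|\}}.$$
If $\|u-u^*\|\le r$, the right side is $(\mu/r)(F(x)-\inf F)$. Otherwise, convexity along the ray from $u^*$ to $u$ and the sublevel set assumption show that it is at least $\mu F^*/r$. This proves (1). ∎
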